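# Clone-Robust Weights under Mass Cloning: Optimal Leakage in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary adds arbitrarily many approximate copies of arbitrarily many elements to a finite set. How much of the total weight can it divert? Berriaud and Wattenhofer constructed clone-robust weighting functions in Euclidean spaces, and later, with Wangsutthitham, in general metric spaces. Their robustness axioms concern copies of a single element. We construct a weighting function on every pseudo-metric space that satisfies these axioms and also withstands the simultaneous cloning of all elements. When a set of $N$ elements receives any number of $\delta$-clones, all but $O(\frac{\delta}{\alpha}\log N)$ of the weight stays within a prescribed distance $\alpha$ of where it was. In normed spaces of dimension $n$, the factor $\log N$ improves to $\min\{n,\log N\}$, and we prove that no weighting function does better, up to an absolute constant. Our weights depend only on pairwise distances and are exactly computable in polynomial time.

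## 1 Introduction

A baking contest has a large jury and one rule: jurors may bring relatives, as long as no other juror loses more than a crumb of influence. One year, every juror who likes lemon tart arrives with a busload of cousins. The organizers check the other jurors one by one and find that each has lost only a crumb. The lemon tart wins by a landslide.

Benchmark designers face the same problem. Berriaud and Wattenhofer [1] propose to place tasks in a metric space and let similar tasks share their weight. Their main theorem provides such weights in Euclidean spaces, and ensures that cloning one task barely affects the weight of any one distant task. A benchmark may, however, acquire paraphrases of half of its tasks at once. Its ranking then depends on the *total* weight that moves to unrelated tasks, which we call the *leakage*.

**Contribution & Outline.** We strengthen the main theorem of [1] with an optimal bound on leakage. Section 3 recalls the axioms and shows that earlier constructions can leak a constant share of the weight even when clones are very close. In Section 4, Theorem 1 gives weights on any pseudo-metric space that satisfy the axioms and leak $O(\frac\delta\alpha\log|S|)$. The previous general bound [2] was of order $\frac\delta\alpha|S|^2$ and covered clones of one element only. Theorem 2 gives a matching lower bound in every normed space of dimension at least 25. Section 5 treats exact computation, and Section 6 discusses the limits of these results.

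## 2 Related Work

The framework is due to [1]. Its function $g_r$ lets each point of $\mathbb R^n$ divide one vote equally among the elements within distance $r$, and adds up the votes with the Lebesgue measure. Procaccia, Schiffer and Zhang [3] independently studied approximate clones using Voronoi cells.

The closest work is by Berriaud, Wangsutthitham and Wattenhofer [2]. They handle arbitrary pseudo-metrics in polynomial time by averaging a graph weighting over threshold graphs. Their Theorem 4.3 gives Lipschitz guarantees whose constants may depend on $|S|$. Their Corollary 4.4 says that $\delta$-clones of one target capture at most the weight of its neighborhood plus $2\bar\nu|S|^2\delta$, where $\bar\nu\ge1/\alpha$ bounds the density of the threshold.

We borrow several ideas. Local voting and averaging over radii come from [1, 2]. Telescoping a logarithm over a random radius is standard in metric decompositions [4]. Our quadratic program resembles the one for maximum diversity [5], and its kernel builds on the stability of single-linkage clustering [6]. Cutting a load into unit layers and charging each layer to the previous one recalls the rounding of Shmoys and Tardos [7]. Theorem 2 is inspired by the logarithmic lower bound of Epasto et al. [8] on the $(\ell_\infty,\ell_1)$-Lipschitz constant of soft-max functions.

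## 3 Weighting Functions and Desirable Axioms

Let $(E,d)$ be a pseudo-metric space, so that perfect clones at distance zero are allowed. A *weighting function* $f$ assigns to each nonempty finite $S\subseteq E$ a probability distribution $f(S)$ on $S$. For $\alpha>0$, the class $\mathcal R_\alpha(E,d)$ of [1] is defined by five axioms.

- **Positivity.** All weights are positive.
- **Symmetry.** The distribution $f(S)$ is invariant under distance-preserving permutations of $S$.
- **Clone fairness.** $|f(S)(x)-f(S)(y)|\to0$ as $d(x,y)\to0$, uniformly in $S,x,y$.
- **Individual continuity.** If a bijection $\pi:S\to T$ moves points by at most $\delta$, then $|f(S)(x)-f(T)(\pi x)|\to0$ as $\delta\to0$, uniformly over sets of a given size.
- **$\alpha$-Locality.** If $x,y\in S$ and $d(x,y)\ge\alpha$, then $|f(S)(x)-f(S\cup\{y'\})(x)|\to0$ as $d(y,y')\to0$, uniformly in $S,x,y,y'$.

To measure collective effects, write $A^s=\{y\in E:d(y,A)\le s\}$. The Hausdorff distance satisfies $d_H(S,T)\le\delta$ when $S\subseteq T^\delta$ and $T\subseteq S^\delta$. This covers adding clones, removing clones and perturbing points, all at once and in any number.

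**Definition 1 (Leakage).** For distributions $p$ on $S$ and $q$ on $T$, let
$$D_\alpha(p,q)=\max_{A\subseteq S}\big(p(A)-q(A^\alpha)\big).$$

By Strassen's theorem [9], this is the least mass that must travel farther than $\alpha$ when $p$ is transported to $q$.

**Axiom (Collective $\alpha$-Robustness at rate $L$).** Whenever $d_H(S,T)\le\delta$, we have $D_\alpha(f(S),f(T))\le L(S)\,\delta$.

The rate may not depend on $T$, and in particular not on the number of clones. Allowing movement within distance $\alpha$ is essential. Indeed, [1] shows that preserving the weight of every class of clones (*class continuity*) is incompatible with symmetry and clone fairness.

**Example (Earlier constructions leak).** Consider $g_r$ on $\mathbb R^n$ with $r\le\alpha/2$. Let $S$ consist of two points at distance $3\alpha$, and let $\delta=\alpha/n$. Add increasingly fine nets of the $\delta$-ball around the first point. The volume of its voters grows by a factor tending to $(1+\delta/r)^n\ge3$. Its cluster thus goes from weight $1/2$ to at least $3/4$ in the limit, although $|S|=2$.

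Next, the class-uniform rule of [2] gives equal weight to each class of vertices with the same closed neighborhood in the threshold graph. Let $S\subset\mathbb R$ consist of two distant copies of $\{0,\alpha/\ell,2\alpha/\ell,\dots,2\alpha\}$, and add all midpoints to one copy. At thresholds up to $\alpha$, all classes are singletons, both before and after the addition. The leakage is therefore $\frac{4\ell+1}{6\ell+2}-\frac12\ge\frac18$, although $\delta=\alpha/(2\ell)$.

Our function will leak $O(1/n)$ in the first case and $O(1/\ell)$ in the second.

**Back to the Motivating Example.** Suppose a model's scores lie in $[0,1]$ and differ by at most $\beta$ on tasks within distance $\alpha$. Replacing the benchmark $S$ by $T$ then changes its weighted score by at most $\beta+D_\alpha(f(S),f(T))$.

## 4 Packing-and-Sharing Approach

We first place voters on $S$, and then let them share their votes locally. Throughout the construction, we rescale distances so that $\alpha=36$. We write $B_S(x,r)=\{y\in S:d(x,y)\le r\}$, and $|u|$ for the $\ell_1$-norm of a vector.

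**Placing the voters.** The *$\rho$-components* of $S$ are the connected components of the graph joining points at distance at most $\rho$. Call a $\rho$-component $C$ *small* if $\operatorname{diam}C+\rho\le1$. Let $M_S(x,y)$ be the Lebesgue measure of the set of $\rho\in[0,1]$ for which $x$ and $y$ lie in a common small $\rho$-component. This matrix is positive semidefinite, since
$$\|u\|_S^2:=u^\top M_Su=\int_0^1\sum_{C\text{ small at level }\rho}u(C)^2\,d\rho. \tag{1}$$

For $r\ge1$, consider the fractional packings
$$\mathcal W_r(S)=\{w\in\mathbb R_{\ge0}^S: w(B_S(x,r))\le1\text{ for all }x\in S\}$$
and the concave program
$$V_S(r)=\max_{w\in\mathcal W_r(S)}\Phi_S(w),\qquad \Phi_S(w)=|w|-\tfrac14\|w\|_S^2. \tag{2}$$
It has exactly one maximizer $w$ that treats perfect clones equally (see Appendix A). We attribute the optimal value to the points and normalize:
$$m_{S,r}(z)=w(z)\big(1-\tfrac14(M_Sw)(z)\big),\qquad \mu_{S,r}=\frac{m_{S,r}}{V_S(r)},\qquad \mu_S=\int_2^3\mu_{S,r}\,dr.$$
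The probability distribution $\mu_S$ is our electorate.

**Sharing the votes.** A voter at $z$ first sends its vote to $y\in S$ with probability
$$Q_S(z,y)=\frac17\int_0^7\frac{\mathbf 1[d(z,y)\le s]}{|B_S(z,s)|}\,ds.$$
A point may receive votes from very many senders, so we cut each column of $Q_S$ into layers of mass at most one. For $j\ge0$, let $\theta_j(y)$ be the least $\theta\ge0$ with $\sum_z(Q_S(z,y)-\theta)_+\le j$. For $j\ge1$, set
$$H_j(z,y)=\min\{Q_S(z,y),\theta_{j-1}(y)\}-\min\{Q_S(z,y),\theta_j(y)\}.$$
The recipient keeps a fraction $j^{-2}$ of layer $j$ and forwards the rest to the senders of layer $j-1$:
$$P_S(z,x)=\sum_{j\ge1}j^{-2}H_j(z,x)+\sum_{j\ge2}(1-j^{-2})\sum_{y\in S}H_j(z,y)H_{j-1}(x,y). \tag{3}$$
Our weighting function is
$$F_\alpha(S)(x)=\sum_{z\in S}\mu_S(z)P_S(z,x).$$

Its leakage depends only on a local packing number. Let $\Lambda_\alpha(S)$ be the largest size of a subset of $S$ whose pairwise distances all lie in $(\alpha/36,\alpha]$. Clearly $\Lambda_\alpha(S)\le|S|$. In an $n$-dimensional normed space, comparing volumes gives $\Lambda_\alpha(S)\le73^n$. In a space with doubling constant $\lambda$, we have $\Lambda_\alpha(S)\le\lambda^7$.

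**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds in every pseudo-metric space, for all $\alpha,\delta>0$ and all nonempty finite sets $S,T$. Let $k=|S|$ and $\omega=c_0\min\{(\delta/\alpha)^{1/3},\,k^5\delta/\alpha\}$.*

*(a) Collective robustness. If $d_H(S,T)\le\delta$, then*
$$D_\alpha\big(F_\alpha(S),F_\alpha(T)\big)\le 1296\,\frac\delta\alpha\,\big(1+\ln\Lambda_\alpha(S)\big).$$

*(b) Positivity and symmetry. Every weight in $F_\alpha(S)$ is at least $1/(10k^4)$, and weights are preserved by distance-preserving bijections between finite sets.*

*(c) Fairness. For $x,y\in S$, we have $|F_\alpha(S)(x)-F_\alpha(S)(y)|\le36\,d(x,y)/\alpha$.*

*(d) Continuity. If a bijection $\pi:S\to T$ moves points by at most $\delta$, then $|F_\alpha(S)(x)-F_\alpha(T)(\pi x)|\le\omega$ for all $x\in S$.*

*(e) Locality. Let $x\in S\subseteq T$. If each point of $T\setminus S$ is within $\delta$ of some $y\in S$ with $d(x,y)\ge\alpha$, then $|F_\alpha(S)(x)-F_\alpha(T)(x)|\le\omega$.*

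Thus $F_\alpha$ achieves (a) while belonging to $\mathcal R_\alpha(E,d)$ and being $\alpha$-clone-robust in the Lipschitz sense of [2, Definition 3.1].

The proof is in Appendix B, and its main idea is as follows. Cloning affects the value of (2) essentially no more than a shift of $r$ by $O(\delta)$. Since $\ln V_S$ decreases by at most $\ln\Lambda_\alpha(S)$ over the relevant radii, the optimal packings of $S$ and $T$ are on average nearly optimal for $S\cup T$. If one were much heavier on $A$ than the other is near $A$, we could splice them into a packing that beats the optimum. The quadratic term and the layers serve to stabilize individual weights.

The next result shows that (a) cannot be improved, even by giving up all other axioms.

**Theorem 2.** *Let $E$ be a real normed space of dimension at least $n\ge25$, let $N\ge16$, and let $\alpha,\delta>0$. For every weighting function $f$ on $E$, there are sets $S\subseteq T\subseteq S^\delta$ with $|S|\le N$ and $|T|\le2N$ such that*
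$$D_\alpha(f(S),f(T))\ge\frac1{16}\min\Big\{1,\ \frac{\delta\min\{n,\ln N\}}{528\,\alpha}\Big\}.$$

Hence, in every normed space of dimension $n\ge25$, the best possible worst-case leakage on sets of at most $N\ge16$ points is
$$\Theta\Big(\min\Big\{1,\ \frac\delta\alpha\min\{n,\log N\}\Big\}\Big).$$
The single function $F_\alpha$ attains it for all $N$ and $\delta$.

## 5 Computational Considerations

The volumetric weights of [1] are estimated by sampling. Ours, like those of [2], can be evaluated exactly.

**Theorem 3.** *Given a rational $\alpha$ and a rational distance matrix for $S$, the vector $F_\alpha(S)$ is rational and can be computed in time polynomial in the input length.*

*Proof.* At most $2|S|-1$ sets occur as components. A set $C$ that is a component exactly for $\rho\in[b,c)$ contributes $(\min\{c,1-\operatorname{diam}C\}-b)_+$ to the entries of $M_S$ indexed by $C\times C$.

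The constraints of (2) change only when $r$ crosses a pairwise distance. Computing $\mu_S$ therefore requires solving $O(|S|^2)$ convex quadratic programs. Such a program with rational data admits an exact rational solution in polynomial time [10], which we then average over perfect clones.

Finally, $Q_S$ is the integral of a step function, each $\theta_j(y)$ is found by sorting a column and solving a linear equation, and (3) has at most $|S|$ layers. ∎

## 6 Discussion

**Individual weights.** We do not claim that the modulus $\omega$ is optimal. For very small $\delta$, the individual bounds in [1, 2], which are linear with constants depending on $n$ or $|S|$, can be smaller than ours. It is open whether optimal leakage is compatible with $\omega=O(\delta/\alpha)$.

**Strict locality.** A further strengthening is suggested in [1]. It asks that each $S$ have a radius $\delta(S)>0$ such that adding a $\delta(S)$-clone of an element leaves all weights at distance at least $\alpha$ from that element *exactly* unchanged. This is too much to ask.

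**Proposition 1.** *No weighting function on the Euclidean plane satisfies symmetry, individual continuity and strict $\alpha$-locality.*

*Proof.* Take an equilateral triangle $x,y,z$ of side $2\alpha$. For $t\in(0,1]$, put $y_t=x+t(y-x)$, $S_t=\{x,y_t,z\}$ and $h(t)=f(S_t)(z)$. The function $h$ is continuous, and equals $f(\{x,z\})(z)=1/2$ for small $t$.

Let $I_\ell=\{t:\delta(S_t)\ge1/\ell\}$. If $s,t\in I_\ell$ and $d(y_s,y_t)\le1/\ell$, then $h(s)=f(S_s\cup S_t)(z)=h(t)$. So each $h(I_\ell)$ is finite, and $h$ has countable range. Being continuous, $h$ is constant, and $z$ has weight $1/2$ in the triangle. The same holds for $x$ and $y$, a contradiction. ∎

## A Preliminaries & Notations

Except in the proof of Theorem 2, we keep the normalization $\alpha=36$. Vectors are extended by zero, and products of vectors are pointwise. The symbol $\lesssim$ hides absolute constants only.

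**Basic facts.** The entries of $M_S$ lie in $[0,1]$ and vanish when $d(x,y)>1$. Cauchy–Schwarz gives $|(M_Su)(z)|\le\|u\|_S$. For $r\ge1$ and $w\in\mathcal W_r(S)$, we have
$$0\le w\le1,\qquad 0\le M_Sw\le1,\qquad \tfrac34|w|\le\Phi_S(w)\le|w|.$$
The function $V_S$ is nonincreasing and at most $|S|$. It is at least $3/4$, since a unit mass is feasible. We also have the identity
$$\Phi_S\Big(\frac{w+w'}2\Big)=\frac{\Phi_S(w)+\Phi_S(w')}2+\frac{\|w-w'\|_S^2}{16}. \tag{4}$$
Two maximizers therefore satisfy $\|w-w'\|_S=0$. Considering $\rho$ near zero in (1), they agree on the total mass of each class of perfect clones. Redistributing mass inside such a class changes neither feasibility nor the objective. This proves the uniqueness claimed in Section 4.

A maximal subset of $B_S(x,4)$ with pairwise distances greater than 1 has at most $\Lambda=\Lambda_\alpha(S)$ points, and the unit balls around them cover $B_S(x,4)$. So $w\in\mathcal W_1(S)$ implies $w/\Lambda\in\mathcal W_4(S)$. Since $\Phi_S(w/\Lambda)\ge\Phi_S(w)/\Lambda$, we obtain
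$$V_S(1)\le\Lambda\,V_S(4). \tag{5}$$

**The kernel and the packings.**

**Lemma 1.** *Let $d_H(X,Y)\le\delta$, and let $x,y\in X$ and $x',y'\in Y$ satisfy $d(x,x'),d(y,y')\le\delta$. Then $|M_X(x,y)-M_Y(x',y')|\le4\delta$. Moreover, $M_Xw$ is 8-Lipschitz for every $w\in\mathcal W_1(X)$.*

*Proof.* Let $I$ and $I'$ be the sets of levels defining the two entries. They are intervals, because components grow with $\rho$. Suppose that both $\rho-2\delta$ and $\rho+2\delta$ lie in $I$.

Take a chain from $x$ to $y$ with steps at most $\rho-2\delta$. Replacing its points by $\delta$-close points of $Y$ gives a chain from $x'$ to $y'$ with steps at most $\rho$. By the same replacement in the other direction, the $\rho$-component of $x'$ lies within $\delta$ of the $(\rho+2\delta)$-component of $x$. The latter is small, so the former has diameter at most $1-\rho$. Hence $\rho\in I'$.

It follows that $I'$ is shorter than $I$ by at most $4\delta$, and the converse holds by symmetry. Taking $Y=X$ now gives
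$$|(M_Xw)(x)-(M_Xw)(x')|\le4d(x,x')\,w\big(B_X(x,1)\cup B_X(x',1)\big)\le8d(x,x').\qquad∎$$

**Lemma 2.** *Let $\psi:X\to\mathbb R_{\ge0}$ be 6-Lipschitz with $|\psi|\le6$. For $u\in\mathbb R^X$ and every integer $J\ge1$,*
$$|\langle\psi,u\rangle|\le\sqrt{6J|\psi|}\;\|u\|_X+6|u|/J.$$
*The last term can be omitted if $J\ge|X|$.*

*Proof.* Sort the values as $\psi_1\ge\psi_2\ge\cdots$, followed by zeros. Let $A_j$ consist of the first $j$ points, and let $\gamma_j=\psi_j-\psi_{j+1}$. Then $\sum_jj\gamma_j=|\psi|$ and
$$\psi=\sum_{j\le J}\gamma_j\mathbf 1_{A_j}+\min\{\psi,\psi_{J+1}\}.$$
The remainder is pointwise at most $6/J$, and vanishes if $J\ge|X|$.

For $\rho<\gamma_j/6$, the Lipschitz condition makes $A_j$ a union of at most $j$ of the $\rho$-components. Each is small, since its diameter plus $\rho$ is at most $j\rho\le1$. Cauchy–Schwarz and (1) give $\frac{\gamma_j}6u(A_j)^2\le j\|u\|_X^2$, that is,
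$$\gamma_j|u(A_j)|\le\sqrt{6j\gamma_j}\,\|u\|_X.$$
Sum over $j\le J$ and apply Cauchy–Schwarz again. ∎

**Lemma 3.** *Let $d_H(X,Y)\le\delta$, let $r\ge1$, and let $\pi:X\to Y$ move points by at most $\delta$. If $w\in\mathcal W_{r+2\delta}(X)$, then its image $\pi_*w$ lies in $\mathcal W_r(Y)$ and satisfies $\Phi_Y(\pi_*w)\ge(1-2\delta)\Phi_X(w)$. In particular, $V_Y(r)\ge(1-2\delta)V_X(r+2\delta)$.*

*Proof.* Given $y\in Y$, choose $x\in X$ within $\delta$ of it. Then $\pi^{-1}B_Y(y,r)\subseteq B_X(x,r+2\delta)$, which proves feasibility.

The entries $M_X(x,z)$ and $M_Y(\pi x,\pi z)$ differ by at most $4\delta$, and both vanish when $d(x,z)>1+2\delta$. Thus $\|\pi_*w\|_Y^2\le\|w\|_X^2+4\delta|w|$. The objective drops by at most $\delta|w|\le2\delta\Phi_X(w)$. ∎

**The sharing matrix.**

**Lemma 4.** *The matrix $P_S$ has the following properties.*

1. *Its rows sum to 1, and its columns sum to at most 3.*
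2. *$P_S(z,x)\ge Q_S(z,x)/|S|^2$, and $P_S(z,x)=0$ if $d(z,x)\ge14$.*
3. *It is 1-Lipschitz in each argument.*
4. *If a bijection $\pi:S\to T$ moves points by at most $\delta$, then $|P_S(z,x)-P_T(\pi z,\pi x)|\le5\delta$.*
5. *If $x\in S\subseteq T$ and all points of $T\setminus S$ are farther than 21 from $x$, then $P_T(\cdot,x)=P_S(\cdot,x)$.*

*Proof.* We have $\sum_jH_j=Q_S$, with $H_j=0$ for $j>|S|$. In particular,
$$\sum_{j,y}H_j(z,y)=1\quad\text{for every }z. \tag{6}$$
If column $y$ of $Q_S$ has sum $c$, then its $j$-th layer has mass $\min\{j,c\}-\min\{j-1,c\}$. This is at most 1, and equals 1 whenever the next layer is nonzero. Summing (3) over $x$ thus gives 1. Summing over $z$ gives at most $\sum_jj^{-2}+1\le3$. This proves Property 1.

Properties 2 and 5 follow from (3), since row $z$ of $Q_S$ depends only on $B_S(z,7)$ and vanishes at distance 7 or more.

For the remaining properties, note first that $Q_S(z,\cdot)$ is $\frac17$-Lipschitz. Next, suppose all distances from $z$ change by at most $\eta$, and call the resulting row $Q'$. Then
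$$7Q'(y)\ge\int_{d(z,y)+\eta}^7\frac{ds}{|B_S(z,s+\eta)|}\ge7Q_S(z,y)-2\eta,$$
where an integral over an empty range is zero. By symmetry, the entries of the row change by at most $2\eta/7$.

For fixed thresholds, $H_j(z,y)$ is a 1-Lipschitz function of $Q_S(z,y)$. If all entries of a column change by at most $\beta$, then each threshold changes by at most $\beta$, and each layer entry by at most $2\beta$. Consequently, $H_j$ is $\frac27$-Lipschitz in each argument. Under the bijection of Property 4, where $\eta=2\delta$, its entries change by at most $8\delta/7$.

In (3), the coefficients of the first sum add up to less than 2. By (6), changing either factor of the second sum entrywise by at most $\beta$ changes that sum by at most $\beta$. This gives the Lipschitz constant $3\cdot\frac27\le1$ and the perturbation bound $4\cdot\frac{8\delta}7\le5\delta$. ∎

## B Proofs of the Main Results

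The core of the proof of Theorem 1 is the stability of the electorate.

**Lemma 5.** *Let $d_H(S,T)\le\delta$ with $0<\delta\le1/8$, and put $U=S\cup T$ and $k=|S|$. Let $A\subseteq U$, and let $\varphi:U\to[0,1]$ be 1-Lipschitz with $|\varphi|\le6$. Then:*

*(i) $\mu_S(A)\le\mu_T(A^6)+36\delta(1+\ln\Lambda_\alpha(S))$;*

*(ii) $|\langle\varphi,\mu_S-\mu_T\rangle|\lesssim\delta^{1/3}$;*

*(iii) $|\langle\varphi,\mu_S-\mu_T\rangle|\lesssim k^5\delta$.*

*Proof.* For $r\in[2,3]$, let $w$ and $w'$ be the optimal packings of $S$ and $T$ at radius $r$, with values $V$ and $V'$. Write $m=m_{S,r}$ and $m'=m_{T,r}$.

**Near-optimality in the union.** Put
$$V^+=V_S(r-4\delta),\quad V^-=V_S(r+2\delta),\quad Z=V_U(r-2\delta),\quad \varepsilon=6\delta+1-\frac{V^-}{V^+}.$$
Lemma 3 gives $V,V'\ge(1-2\delta)V^-$ and $V^+\ge(1-2\delta)Z$. Applied to the inclusions into $U$, it shows that $w,w'\in\mathcal W_{r-2\delta}(U)$ and
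$$Z\ \ge\ \Phi_U(w),\,\Phi_U(w')\ \ge\ (1-2\delta)^2V^-\ \ge\ (1-\varepsilon)Z. \tag{7}$$
In particular, $V,V',Z\ge V^-/2$ and $|w|,|w'|\le4Z/3$.

For any nonincreasing function $h$ on $[1,4]$,
$$\int_2^3\big(h(r-4\delta)-h(r+2\delta)\big)dr=\int_{2-4\delta}^{2+2\delta}h-\int_{3-4\delta}^{3+2\delta}h\le6\delta\,(h(1)-h(4)).$$
Apply this to $h=\ln V_S$, using (5) and $1-x\le\ln(1/x)$. Then apply it to $h=-1/V_S$, using $V_S\ge3/4$. We obtain
$$\int_2^3\varepsilon\,dr\le6\delta\big(1+\ln\Lambda_\alpha(S)\big),\qquad\int_2^3\frac{\varepsilon}{V^-}\,dr\le16\delta. \tag{8}$$

Let $g=w(1-\frac14M_Uw)$ and $g'=w'(1-\frac14M_Uw')$. Lemma 1 and the packing constraints give $|g(z)-m(z)|\le\delta w(z)$. Since $|g|=\Phi_U(w)$ and $|m|=V$, inequality (7) yields $|V-Z|\le\varepsilon Z+\delta|w|\le2\varepsilon Z$. Hence
$$\Big|\mu_{S,r}(z)-\frac{g(z)}Z\Big|\le2\varepsilon\frac{m(z)}V+\delta\frac{w(z)}Z. \tag{9}$$
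The right side sums to at most $3\varepsilon$, and is pointwise $\lesssim\varepsilon/V^-$. The same bounds hold for $\mu_{T,r}$ and $g'$.

**Part (i).** Let $B=U\setminus A^6$. No ball of radius at most 3 meets both $A$ and $B$. The spliced packing $w\mathbf 1_A+w'\mathbf 1_B$ therefore belongs to $\mathcal W_{r-2\delta}(U)$. The entries of $M_U$ are nonnegative and vanish on $A\times B$, so
$$Z\ge\Phi_U(w\mathbf 1_A)+\Phi_U(w'\mathbf 1_B)\ge g(A)+g'(B).$$
By (9), $\mu_{S,r}(A)+\mu_{T,r}(B)\le1+6\varepsilon$. Equivalently, $\mu_{S,r}(A)\le\mu_{T,r}(A^6)+6\varepsilon$. Integrating and using (8) proves (i).

**Part (ii).** Let $u=w-w'$. Equations (4) and (7) give $\|u\|_U^2\le16\varepsilon Z$, and we have $|u|\le8Z/3$. With $\psi=\varphi(1-\frac14M_Uw)$,
$$\langle\varphi,g-g'\rangle=\langle\psi,u\rangle-\tfrac14\langle\varphi w',M_Uu\rangle.$$
The last inner product is at most $6\|u\|_U$ in absolute value. By Lemma 1, $\psi$ is 3-Lipschitz, so Lemma 2 applies to the first. Together with (9) and $|\varphi|\le6$, this gives
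$$|\langle\varphi,\mu_{S,r}-\mu_{T,r}\rangle|\lesssim\frac\varepsilon{V^-}+\sqrt{\frac{J\varepsilon}{V^-}}+\frac1J.$$
By (8) and Jensen's inequality, the integral over $r$ is $\lesssim\delta+\sqrt{J\delta}+1/J$. Choose $J=\lceil\delta^{-1/3}\rceil$.

**Part (iii).** Fix a map $\pi:T\to S$ moving points by at most $\delta$. As in Lemma 2, write $\varphi|_S=\sum_{j\le k}\gamma_j\mathbf 1_{A_j}$, where $A_j$ is at distance at least $\gamma_j$ from $S\setminus A_j$. Then
$$|\langle\varphi,\mu_{S,r}-\mu_{T,r}\rangle|\le\delta+\sum_{j\le k}\gamma_j\big|\mu_{S,r}(A_j)-\mu_{T,r}(\pi^{-1}A_j)\big|. \tag{10}$$

Let $\sigma(r)=\min\{1,\min_{x,y\in S}|r-d(x,y)|\}$. The radii with $\sigma\le s$ have measure at most $2k^2s$, which implies $\int_2^3\sigma^{-1/2}dr\lesssim k$. Radii with $\sigma\le40k^2\delta$ and terms with $\gamma_j\le40k^2\delta$ contribute $\lesssim k^4\delta$ to the integral of (10). It therefore suffices to bound each remaining term by $O(k^3\delta/\sqrt\sigma)$. Fix such a term, and write $A=A_j$, $\gamma=\gamma_j$ and
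$$\tau=\frac{\min\{\gamma,\sigma\}}{4k}>10k\delta.$$

*Common blocks.* The components of $S$ change at no more than $k-1$ levels. We can thus choose $\rho\in[\tau/2,\tau]$ such that the $(\rho-2\delta)$-components and the $(\rho+2\delta)$-components of $S$ coincide. Call them *blocks*. The set $A$ is a union of blocks.

For a block $C$, let $C'=\pi^{-1}C$. Distinct blocks are more than $\rho+2\delta$ apart, so every point of $T$ within $\delta$ of $C$ lies in $C'$. Hence $d_H(C,C')\le\delta$, and the sets $C'$ are exactly the $\rho$-components of $T$.

Each block has diameter at most $k\tau\le\sigma/4$. Choose representatives $x_C\in C$. Every distance between $C\cup C'$ and $D\cup D'$ differs from $d(x_C,x_D)$ by at most $\sigma/2+2\delta<\sigma$, and so lies on the same side of $r$. The two packing programs therefore constrain only the block masses, and do so identically.

*Reduced programs.* For distinct blocks, $M_S$ is constant on $C\times D$ and $M_T$ is constant on $C'\times D'$. Optimality thus gives $w=\sum_Ct_Ce_C$, where $t_C\in[0,1]$ and $e_C$ minimizes $\|e\|_S$ over probability vectors on $C$. Set $G_{CD}=e_C^\top M_Se_D$, and define $t'$ and $G'$ likewise for $T$.

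The entries of $G$ and $G'$ differ by at most $4\delta$. Off the diagonal, this is Lemma 1. On the diagonal, apply Lemma 1 after moving a minimizer from $C$ to $C'$, or from $C'$ to $C$.

The vectors $t$ and $t'$ maximize $|s|-\frac14s^\top Gs$ and $|s|-\frac14s^\top G's$ over the same polytope. Hence $|V-V'|\le k^2\delta$. Put $a=t-t'$ and $v=\sum_Ca_Ce_C$. Adding the two first-order optimality conditions gives $a^\top(Gt-G't')\le0$, so
$$\|v\|_S^2=a^\top Ga\le a^\top(G'-G)t'\le4k\delta|v|.$$
At levels up to $\rho$, every component of $S$ is small and lies in one block, on which $v$ has constant sign. Equation (1) gives $\|v\|_S^2\ge\rho|v|^2/k$. Therefore
$$\|v\|_S\le4k\delta\sqrt{k/\rho}\lesssim\frac{k^2\delta}{\sqrt{\min\{\gamma,\sigma\}}}. \tag{11}$$

*Back to the electorate.* We have $m(C)=t_C(1-\frac14(Gt)_C)$, and similarly for $m'(C')$. With $\psi=\gamma\mathbf 1_A(1-\frac14M_Sw)$, it follows that
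$$\gamma\big(m(A)-m'(\pi^{-1}A)\big)=\langle\psi,v\rangle-\frac\gamma4\sum_{C\subseteq A}t'_C\big(Ga+(G-G')t'\big)_C.$$
The function $\psi$ is 2-Lipschitz on $S$, and $|\psi|\le\min\{6,k\gamma\}$. Lemma 2 with $J=k$ bounds the first term by $O(k\sqrt\gamma\,\|v\|_S)$. Since $|(Ga)_C|\le\|v\|_S$, the second term is $O(k\gamma\|v\|_S+k^2\delta)$.

By (11) and $\gamma/\min\{\gamma,\sigma\}\le1/\sigma$, both terms are $O(k^3\delta/\sqrt\sigma)$. Normalizing preserves this bound, because $V,V'\ge3/4$ and $|V-V'|\le k^2\delta$. This proves (iii). ∎

### Proof of Theorem 1

The vector $F_\alpha(S)$ is a probability distribution by Lemma 4(1). We work with $\alpha=36$. Parts (a), (d) and (e) are trivial for $\delta>1/8$ once $c_0$ is large enough, so assume $\delta\le1/8$.

**Collective robustness.** Sharing moves votes by less than 14. For $A\subseteq S$, Lemma 5(i) gives
$$F_\alpha(S)(A)\le\mu_S(A^{14})\le\mu_T(A^{20})+e\le F_\alpha(T)(A^{34})+e,$$
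where $e=36\delta(1+\ln\Lambda_\alpha(S))$. Undoing the normalization replaces $\delta$ by $36\delta/\alpha$, which proves (a).

**Positivity and symmetry.** Every partial derivative of $\Phi_S$ is at least $1/2$ on $\mathcal W_r(S)$. At the optimum, each $x$ therefore lies in a ball of mass 1. For $r\le3$, this gives $\mu_{S,r}(B_S(x,6))\ge3/(4k)$. For $z\in B_S(x,6)$, we have $Q_S(z,x)\ge1/(7k)$, and hence $P_S(z,x)\ge1/(7k^3)$. Thus $F_\alpha(S)(x)\ge3/(28k^4)\ge1/(10k^4)$. Every step of the construction is uniquely determined by the distances, which proves the invariance.

**Fairness.** Average Lemma 4(3) over $z\sim\mu_S$ and undo the normalization.

**Continuity.** On $S\cup T$, define
$$\varphi(y)=\max_{z\in S}\big(P_S(z,x)-d(y,z)-\delta\big)_+.$$
This function is 1-Lipschitz with values in $[0,1]$. Since $P_S(\cdot,x)$ is 1-Lipschitz, both $\varphi(z)$ and $\varphi(\pi z)$ lie in $[P_S(z,x)-2\delta,\,P_S(z,x)]$. In particular, $|\varphi|\le6$ by Lemma 4(1). Lemma 4(4) now gives
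$$|F_\alpha(S)(x)-F_\alpha(T)(\pi x)|\le|\langle\varphi,\mu_S-\mu_T\rangle|+9\delta.$$
Lemma 5(ii) and (iii) prove (d).

**Locality.** All new points are farther than 21 from $x$. By Lemma 4, the function $\varphi=P_T(\cdot,x)=P_S(\cdot,x)$ satisfies the hypotheses of Lemma 5 on $U=T$. Since $F_\alpha(S)(x)-F_\alpha(T)(x)=\langle\varphi,\mu_S-\mu_T\rangle$, part (e) follows. ∎

### Proof of Theorem 2

Let $K$ be the largest integer with $8K+17\le n$ and $4^{K+1}\le N$. Then $K\ge1$ and $\min\{n,\ln N\}\le8K+25\le33K$. Put $R=4^{K+1}-1$.

**Separated segments.** We first find $R$ points, at mutual distances at most $16\alpha$, such that any two segments spanned by four distinct points are more than $\alpha$ apart.

Draw $R$ independent uniform points from the unit ball of an $n$-dimensional subspace. Fix four of them, $a,b,a',b'$, and parameters $s,t\in\{0,\frac1{16},\dots,1\}$. In the vector
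$$(1-s)a+sb-(1-t)a'-tb',$$
one of $a,b$ has coefficient at least $1/2$. Conditioning on the other three points shows that this vector has norm at most $1/4$ with probability at most $2^{-n}$. Since $17^2R^42^{-n}<1$, some outcome with distinct points avoids all these events.

Every point of a segment lies within $1/16$ of a point with one of the chosen parameters. The segments are therefore more than $1/8$ apart. Scaling by $8\alpha$ gives the required points.

**Random stars.** Assign the points uniformly at random to $2^{K+1}-1$ labeled stars, each with a hub $h_i$ and $2^{K+1}$ leaves. This uses exactly $R$ points. For a vector $t$ of parameters in $[0,1]$, let
$$S(t)=\bigcup_i\{(1-t_i)h_i+t_i\ell:\ \ell\text{ a leaf of star }i\}.$$
Each such set has at most $N$ points, and points from different stars are more than $\alpha$ apart.

For $j=0,\dots,K$, give level $j$ to $2^j$ fixed labels, and set $t_i=1-j/K$ for these labels. Let $p_j$ be the expected total weight of the stars of level $j$ under $f(S(t))$.

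The star of level 0 contributes exactly its leaves, and a star of level $K$ contributes exactly its hub. Exchanging the roles of such a leaf and such a hub changes neither $S(t)$ nor the law of the assignment. They therefore have equal expected weights, which gives $p_K=p_0/2$. Consequently,
$$\sum_{j<K}\Big(p_j-\frac{p_{j+1}}2\Big)=(1-p_K)-\frac{1-p_0}2=\frac12.$$
Either the even or the odd indices $j<K$ contribute at least $1/4$ to this sum. Call this set of indices $I$, and *mark* the stars whose level lies in $I$.

**Shifting levels.** Match each marked star of level $j$ with a distinct star of level $j+1$. Exchange the parameters within all matched pairs to obtain $t'$. The stars are exchangeable, so the marked stars have expected total weight $\sum_{j\in I}p_{j+1}/2$ under $f(S(t'))$. For some assignment, their weight thus drops by at least $1/4$ from $S(t)$ to $S(t')$. Fix this assignment.

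Interpolate linearly from $t$ to $t'$ in $q=\lceil16\alpha/(K\delta)\rceil$ steps, giving sets $S_0,\dots,S_q$. Each parameter changes by at most $1/K$ overall, so $d_H(S_i,S_{i+1})\le\delta$. Along the sequence
$$S_0,\ S_0\cup S_1,\ S_1,\ S_1\cup S_2,\ \dots,\ S_q,$$
some consecutive pair differs by at least $1/(8q)$ in the weight of the marked stars. Write this pair as $S\subseteq T$, where $S$ is one of the $S_i$. Then $T\subseteq S^\delta$, $|S|\le N$ and $|T|\le2N$.

Marked and unmarked stars are more than $\alpha$ apart. Taking either the marked or the unmarked points of $S$ in Definition 1 yields
$$D_\alpha(f(S),f(T))\ge\frac1{8q}\ge\frac1{16}\min\Big\{1,\frac{K\delta}{16\alpha}\Big\}.$$
The bound $K\ge\min\{n,\ln N\}/33$ concludes the proof. ∎
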